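\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\def\gA{\mathcal{A}}\def\gC{\mathcal{C}}\def\gF{\mathcal{F}}\def\gG{\mathcal{G}}
\def\gL{\mathcal{L}}\def\gM{\mathcal{M}}\def\gQ{\mathcal{Q}}\def\gR{\mathcal{R}}
\def\gS{\mathcal{S}}\def\gT{\mathcal{T}}\def\gU{\mathcal{U}}\def\gW{\mathcal{W}}
\def\gY{\mathcal{Y}}\def\sR{\mathbb{R}}\def\sP{\mathbb{P}}\def\sE{\mathbb{E}}
\def\eps{\varepsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the Large Deviations of Hotelling-Type Tensor Deflation:\\ Singular Values and Alignments at Every Signal Strength}
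\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Hotelling-type deflation of a rank-$r$ asymmetric spiked tensor with Gaussian noise and arbitrarily correlated components. Earlier analyses give equations for the limits of the singular values and alignments, under the assumption that these limits exist. We prove that, for every signal strength and every fixed number of steps, all these quantities jointly satisfy a full large deviation principle. The rate function is the sum of an explicit term and the value of a convex program, and a finite algebraic system decides when the second term vanishes. This yields exponential concentration without any convergence assumption, a rule that selects among the solutions of the limiting equations, and error exponents for estimators built from the deflation.
\end{abstract}

\section{INTRODUCTION}

The spiked tensor model of \cite{MR} describes a rank-one signal observed in Gaussian noise. For symmetric tensors, the limiting performance of the best rank-one approximation was determined in \cite{JLM}. A random matrix approach was proposed in \cite{GCC} and carried over to asymmetric tensors in \cite{SGC}.

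A signal of higher rank can be estimated by Hotelling deflation, which repeatedly computes and subtracts a rank-one approximation. Seddik, Guillaud and Decurninge \cite{SGD} analyzed this procedure for correlated components. Their main theorem is a system of equations for the limiting singular values and alignments. It assumes that these quantities converge almost surely, that the singular values stay outside the spectrum of an associated random matrix, and that the alignments are nonzero. The system may have several solutions, and the theorem does not say which one occurs. The later version \cite{SGDG} lists convergence as an open problem. Related analyses treat symmetric tensors \cite{SGG}, orthogonalized deflation \cite{SMD} and joint low-rank estimation \cite{QD}.

Less is known about the probability of atypical outcomes. For spiked \emph{matrices}, large deviation principles hold for the top eigenvalue \cite{Mai} and for this eigenvalue together with its alignment \cite{BG}. For tensors, the Kac--Rice formula gives the mean number of critical points \cite{ABC,BMMN,ABL,Pic,DM}, which in general only bounds the probabilities of interest from above. Upper deviations of the ground state energy of spin glasses were obtained in \cite{HS,CGKLM}. The limiting spectral norm of asymmetric pure noise is known from \cite{BS} for equal dimensions, and from \cite{Sub2,CM} in general.

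\paragraph*{Contribution:}
For deflation by best rank-one approximations in the model of \cite{SGD}, we determine the exponential order of the probability of every possible outcome. Theorem~\ref{main} is a joint large deviation principle for the singular values and alignments of all the steps. It covers all orders $d\ge3$, aspect ratios, signal strengths and correlations, and it assumes nothing about the output of the procedure. We know of no such joint principle in the literature, even for one step. Limiting equations appear as conditions for the rate to vanish (Corollary~\ref{cor}), together with the rule that each step takes the largest solution.

\paragraph*{Notations:}
A tuple $y=(y_1,\dots,y_d)$ is \emph{unit} if every $y_k$ has Euclidean norm $|y_k|=1$. We write $\gY=y_1\otimes\cdots\otimes y_d$, and $y_{-k}$, $y_{-kl}$ for this product with one or two factors omitted. The symbol $\otimes_k$ inserts a factor in mode $k$. Contractions are written $\gA(y)=\langle\gA,\gY\rangle$ and $\gA(y_{-k},\cdot)$. The spectral norm is $\|\gA\|=\sup_{y\text{ unit}}\gA(y)$, and $\|\gA\|_F$ is the Frobenius norm. When each mode is split into orthogonal subspaces, a tensor splits into blocks, and each block has one \emph{leg} in a subspace of each mode. A sequence is \emph{negligible} if it is $O(e^{-An})$ for every $A$. Constants $c,C>0$ do not depend on $n$.

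\section{MODEL AND MAIN RESULTS}

Let $d\ge3$, $r\ge1$ and $n=\sum_kn_k$. The observation is
\begin{equation}
\gT_1=\gS_n+\frac{\gW}{\sqrt n},\qquad \gS_n=\sum_{i=1}^r\beta_i\,x_{i,1}\otimes\cdots\otimes x_{i,d},
\end{equation}
where the $x_{i,k}\in\sR^{n_k}$ are deterministic unit vectors and $\gW$ has independent $\mathcal N(0,1)$ entries.

\paragraph*{Tensor deflation model:}
For $j=1,\dots,m$, let $\hat\lambda_j=\|\gT_j\|$, let $\hat u_j$ be a unit maximizer of $\gT_j$, and put $\gT_{j+1}=\gT_j-\hat\lambda_j\hat\gU_j$. Ties are broken by any measurable rule. The signs of the factors of $\hat\gU_j$ are drawn uniformly among the $2^{d-1}$ possibilities. The first-order conditions say that $\gA=\gT_1$ and $(\lambda,u)=(\hat\lambda,\hat u)$ satisfy
\begin{equation}\label{kkt}
\gA(u_{j,-k},\cdot)=\sum_{i\le j}\lambda_i\langle u_{i,-k},u_{j,-k}\rangle\,u_{i,k},\qquad j\le m,\ k\le d.
\end{equation}

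\begin{assumption}\label{ass}
The numbers $d,r,m,\beta_i$ are fixed, $n_k/n\to c_k>0$, and the inner products $\langle x_{i,k},x_{j,k}\rangle$ converge.
\end{assumption}

After a rotation of each mode, the $x_{i,k}$ lie in $V_0=\sR^r$ and converge, so that $\gS_n\to\gS\in V_0^{\otimes d}$. This convergence is the only property of the signal that we use.

Let $\hat\theta$ be the list of the $\hat\lambda_j$, the first $r$ coordinates of all $\hat u_{j,k}$, and all $\langle\hat u_{i,k},\hat u_{j,k}\rangle$ with $i<j$. It determines the alignments $\langle x_{i,k},\hat u_{j,k}\rangle$.

\paragraph*{Sketch of the analytical approach:}
An outcome $\theta$ occurs when two things happen: \eqref{kkt} has a solution with statistic $\theta$, and this solution is globally optimal at every step. The cost $I(\theta)$ of the first requirement comes from the Kac--Rice formula. Given \eqref{kkt}, the second is a convex constraint on the noise. We compute its cost $D(\theta)$ by putting the noise in block tridiagonal form. We first introduce the scalar functions involved.

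\begin{definition}\label{def}
For $s\ge0$ let $a_k(s)=\frac12(\sqrt{s^2+4c_k}-s)$ and
\[
\Lambda(s)=s+\sum_ka_k(s),\qquad \phi(s)=\frac{s\Lambda(s)}2+\sum_kc_k\log\frac{a_k(s)}{\sqrt{c_k}}.
\]
The function $\Lambda$ is strictly convex with $\Lambda'(0)=1-d/2<0$, and differentiation gives $\phi'(s)=s\Lambda'(s)$. Since $\phi(0)=0$, the function $\phi$ has a unique positive zero $s_*$. Put
\[
\lambda_+=\min\Lambda,\qquad \lambda_*=\Lambda(s_*)>\lambda_+.
\]
For $\lambda>\lambda_+$, let $f(\lambda)$ be the largest root of $\Lambda(s)=\lambda$, and set
\[
\chi_k(\lambda)=a_k(f(\lambda)),\qquad h_k=\frac{c_k}{\chi_k}=\lambda-\sum_{l\ne k}\chi_l,\qquad t_k=\frac{\chi_k}{h_k}.
\]
\end{definition}

The functions $f$ and $h_k$ are those of \cite{SGD}, and $\chi_k=-g_k$ in the notation used there. The number $\lambda_*$ will turn out to be the limit of $\|\gW\|/\sqrt n$.

\paragraph*{The cost of stationarity:}
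Let $\Theta$ be the open set of values $\theta$ for which all $\lambda_j>\lambda_+$ and, in each mode, $u_{1,k},\dots,u_{m,k}$ are linearly independent modulo $V_0$. By Gram--Schmidt, each $\theta\in\Theta$ has a unique realization
\[
u_{j,k}=v_{j,k}+w_{j,k}\in V_j=\sR^{r+j},\qquad v_{j,k}\in V_{j-1},
\]
where $w_{j,k}$ is a positive multiple of the last basis vector of $V_j$. The $\lambda_j$ and $v_{j,k}$ are coordinates on $\Theta$.

Let $\Tan(u)$ be the span of all tensors $z\otimes_ku_{-k}$, and let $\gL_j=\sum_{i\le j}\Tan(u_i)$. This sum is direct. Indeed, in bases that start with $u_{1,k},\dots,u_{m,k}$, the space $\Tan(u_i)$ is spanned by the basis tensors with at least $d-1$ indices equal to $i$, and $d\ge3$. The first $j$ steps of \eqref{kkt} therefore amount to prescribing the projection of $\gA$ on $\gL_j$. Let $\gM_j\in V_j^{\otimes d}$ be the solution closest to $\gS$ in Frobenius norm, with $\gM_0=\gS$.

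Let $\Pi_{j,k}$ be the orthogonal projection on the span of $u_{1,-k},\dots,u_{j,-k}$, with $\Pi_{0,k}=0$, and put
\[
\kappa_{jk}=1-|\Pi_{j-1,k}u_{j,-k}|^2,\qquad \tau_{jk}=|w_{j,k}|^2/\kappa_{jk}.
\]
The first part of the rate function is $I=\sum_{j\le m}I_j$, where
\begin{equation}\label{I}
I_j(\theta)=\phi(f(\lambda_j))+\frac12\Big(\|\gM_j-\gM_{j-1}\|_F^2-\lambda_j^2-\sum_kc_k\log\tau_{jk}\Big).
\end{equation}

\paragraph*{The cost of optimality:}
Fix $\theta\in\Theta$ and write $V=V_m$, $\gL=\gL_m$, $\Pi_k=\Pi_{m,k}$ and $\gR_j=\gM_m-\sum_{i<j}\lambda_i\gU_i$. We build Hilbert spaces $H_k=\bigoplus_{p\ge0}H_k^p$ from finite-dimensional \emph{levels}. Let $H_k^0=V$, and let $H_k^{p+1}$ be a new copy of $E_k^p$, where
\[
E_k^0=V^{\otimes(d-1)}\cap\ker\Pi_k,\qquad E_k^p=\bigotimes_{l\ne k}H_l^{\le p}\ominus\bigotimes_{l\ne k}H_l^{\le p-1}\quad(p\ge1).
\]
Let $\iota_k:\bigotimes_{l\ne k}H_l\to H_k$ identify each $E_k^p$ with $H_k^{p+1}$ and vanish on the range of $\Pi_k$. Thus $\iota_k^*\iota_k=1-\Pi_k$.

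\begin{definition}\label{jac}
A \emph{Jacobi tensor} is a multilinear form
\[
\gA(y)=\sum_{p\ge0}\gC^p(y)+\sum_k\langle\iota_kB_ky_{-k},y_k\rangle,\qquad B_k=\bigoplus_{p\ge0}B_k^p.
\]
Here $B_k^p$ is a positive definite operator on $E_k^p$, and $\gC^0\in V^{\otimes d}\cap\gL^\perp$. For $p\ge1$, the tensor $\gC^p\in\bigotimes_kH_k^{\le p}$ is supported on the blocks with at least two legs in level $p$. We call $(\gC^p,B_1^p,\dots,B_d^p)$ the \emph{stage} $p$ of $\gA$, and set
\[
\cost(\gA)=\sum_{p\ge0}\Big(\frac12\|\gC^p\|_F^2+\sum_k\tr\psi_k(B_k^p)\Big),\qquad \psi_k(b)=\frac{b^2-c_k}2-c_k\log\frac b{\sqrt{c_k}}.
\]
The \emph{free tensor} $\gF$ is given by $\gC^p=0$ and $B_k^p=\sqrt{c_k}\,\mathrm{Id}$.
\end{definition}

Since $\psi_k(b)\ge\frac12(b-\sqrt{c_k})^2$, we have $\|\gA-\gF\|_F^2\le2\cost(\gA)$. In particular, Jacobi tensors of finite cost are bounded. The second part of the rate function is the value of the convex program
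\begin{equation}\label{D}
D(\theta)=\inf\big\{\cost(\gA):\ \|\gR_j+\gA\|\le\lambda_j\text{ for all }j\le m\big\}\in[0,\infty].
\end{equation}
Let $D_L(\theta)$ be the value of the finite-dimensional program in which only the stages $p\le L$ are counted and the norms are taken over the levels $p\le L$.

\paragraph*{Large deviations of spectral norms and alignments:}
Given a tensor $\gR\in V_j^{\otimes d}$ and the projections $\Pi=(\Pi_{j,k})_k$, consider the following equations in $\lambda>\lambda_+$ and $v_k\in V_j$, $|v_k|\le1$:
\begin{equation}\label{sys}
\begin{cases}
h_k(\lambda)\,v_k=\gR(v_{-k},\cdot)-\sum_{l\ne k}\chi_l(\lambda)\,(\Pi_lv_{-l})(v_{-kl},\cdot),\\[2pt]
1-|v_k|^2=t_k(\lambda)\,\big(1-|\Pi_kv_{-k}|^2\big),
\end{cases}\qquad k\le d.
\end{equation}
Let $\lambda_{\max}(\gR,\Pi)$ be the supremum of $\lambda_*$ and of all $\lambda$ for which \eqref{sys} has a solution. Our main result is the following.

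\begin{theorem}\label{main}
Under Assumption~\ref{ass}, define
\[
J(\theta)=\begin{cases}I(\theta)+D(\theta)&\text{if }\theta\in\Theta\text{ and }\min_j\lambda_j\ge\lambda_*,\\ +\infty&\text{otherwise.}\end{cases}
\]
Then $J$ has compact sublevel sets, and for every Borel set $O$,
\[
-\inf_{O^\circ}J\le\liminf\frac1n\log\sP(\hat\theta\in O)\le\limsup\frac1n\log\sP(\hat\theta\in O)\le-\inf_{\overline O}J.
\]
Moreover, for $\theta\in\Theta$ with $\min_j\lambda_j\ge\lambda_*$, we have $I_j(\theta)\ge0$, $D_L(\theta)\uparrow D(\theta)$, and
\[
D(\theta)=0\iff\lambda_{\max}(\gR_j,\Pi_m)\le\lambda_j\ \text{ for all }j\le m.
\]
\end{theorem}

\begin{corollary}\label{cor}
The set $Z=\{J=0\}$ is nonempty and compact, and $\sP(\mathrm{dist}(\hat\theta,Z)\ge\eps)$ decays exponentially for every $\eps>0$. Every $\theta\in Z$ obeys the following rule at each step $j$. With $\gR=\gM_{j-1}-\sum_{i<j}\lambda_i\gU_i$ and $\Pi=\Pi_{j-1}$,
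\[
\lambda_j=\lambda_{\max}(\gR,\Pi),
\]
and $(\lambda_j,v_j)$ either solves \eqref{sys} or equals $(\lambda_*,0)$. If this rule determines $\theta$ up to the signs of the vectors, then the singular values and the absolute alignments converge almost surely.
\end{corollary}

Both statements are proved in Section~\ref{proofs}.

\paragraph*{Relation with the earlier equations:}
At the first step, \eqref{sys} reads $h_kv_k=\gS(v_{-k},\cdot)$ and $1-|v_k|^2=t_k$. It implies $f(\lambda)=\gS(v)$, and we recover the first-step equations of \cite{SGD}.

At the second step there is a difference. Put $\eta_k=\langle u_{1,k},u_{2,k}\rangle$, let $\eta_{-k}$ and $\eta_{-kl}$ denote products over the remaining modes, and put $\gamma_k=\langle w_{1,k},u_{2,k}\rangle/|w_{1,k}|^2$. With the expression of $\gM_1$ from Lemma~\ref{pos}, the first line of \eqref{sys} becomes
\begin{gather*}
h_k(\lambda_2)v_{2,k}=\gS(u_{2,-k},\cdot)-\lambda_1\eta_{-k}u_{1,k}+\chi_k(\lambda_1)\eta_{-k}\frac{w_{1,k}}{|w_{1,k}|^2}+\zeta_ku_{1,k},\\
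\zeta_k=\sum_{l\ne k}\eta_{-kl}\big(\chi_l(\lambda_1)\gamma_l-\chi_l(\lambda_2)\eta_{-l}\big).
\end{gather*}
Pairing with $x_{i,k}$ and $u_{1,k}$ gives the second-step alignment equations of \cite{SGD}, except that $\zeta_k$ is absent there. This term cannot be dropped when all $\eta_k\ne0$. Indeed, pairing with $w_{1,k}$ gives $h_k(\lambda_2)\gamma_k=-(\lambda_1-h_k(\lambda_1))\eta_{-k}+\zeta_k$. If all $\zeta_k$ vanished, each $\gamma_l$ would be a negative multiple of $\eta_{-l}$, and then $\zeta_k$ would be a negative multiple of $\eta_k$.

\paragraph*{Particular case of a rank-2, order-3 tensor:}
Take $d=3$, $r=2$, $c_k=1/3$ and $\langle x_{1,k},x_{2,k}\rangle=\alpha\in[0,1)$. Then $\lambda_+=2\sqrt{2/3}\approx1.633$ and $\lambda_*\approx1.657$. Consider one step, at a point where $\langle x_{i,k},u_{1,k}\rangle=\rho_i$ in every mode. With $\sigma=\beta_1\rho_1^3+\beta_2\rho_2^3$, formula \eqref{I} gives
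\[
I=\phi(f(\lambda))-\lambda\sigma-\sigma^2+\frac32\big(\beta_1^2\rho_1^4+2\alpha\beta_1\beta_2\rho_1^2\rho_2^2+\beta_2^2\rho_2^4\big)-\frac12\log\Big(1-\frac{\rho_1^2-2\alpha\rho_1\rho_2+\rho_2^2}{1-\alpha^2}\Big).
\]
The outcome $\lambda=\lambda_*$, $\rho_1=\rho_2=0$, in which the signal is missed, has $I=0$ whatever the $\beta_i$. If $\|\gS\|>\lambda_*$, testing \eqref{D} at a maximizer of $\gS$ gives $D\ge\frac12(\|\gS\|-\lambda_*)^2$ at this point. The mean number of critical points therefore does not determine the rate by itself.

\section{PROOF OF THE MAIN RESULTS}\label{proofs}

We use freely the bound $\sE\|\gW\|\le C\sqrt n$ and Gaussian concentration for Lipschitz functions. If $\gA$ satisfies \eqref{kkt} and $\gA_j=\gA-\sum_{i<j}\lambda_i\gU_i$, then
\begin{equation}\label{fib}
\begin{aligned}
\gA_j(u_{i,-k},\cdot)&=\textstyle\sum_{j\le i'\le i}\lambda_{i'}\langle u_{i',-k},u_{i,-k}\rangle u_{i',k}&&\text{if }i\ge j,\\
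\gA_j(u_{i,-k},\cdot)&\in\mathrm{span}\{u_{i',k}:i<i'<j\}&&\text{if }i<j.
\end{aligned}
\end{equation}

\subsection{Positivity of the explicit part}

\begin{lemma}\label{pos}
Let $\theta\in\Theta$ and $\lambda_j\ge\lambda_*$. Then $I_j\ge0$. If $I_j=0$, then either $(\lambda_j,v_j)=(\lambda_*,0)$, or $(\lambda_j,v_j)$ solves \eqref{sys} for the pair $(\gR,\Pi)$ of Corollary~\ref{cor} and
\[
\gM_j=\gM_{j-1}+\sum_k\chi_k(\lambda_j)X_k,\qquad X_k=\frac{w_{j,k}}{|w_{j,k}|^2}\otimes_k(1-\Pi_{j-1,k})u_{j,-k}.
\]
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_j$, $\tau_k=\tau_{jk}$ and $\Delta=\gM_j-\gM_{j-1}$. Since $\Delta\perp\gL_{j-1}$ and $\gM_{j-1}\in V_{j-1}^{\otimes d}$, equation \eqref{kkt} gives $\langle\Delta,X_k\rangle=\lambda$. Also $\|X_k\|_F^2=1/\tau_k$, and $\langle X_k,X_l\rangle=1$ for $k\ne l$. Note that $\phi(f(\lambda))\ge0$, with equality only at $\lambda_*$.

Suppose first that some $\tau_k\ge1$, say $\tau_1\ge1$. By Cauchy--Schwarz, $\|\Delta\|_F^2\ge\lambda^2\tau_1$ and $\tau_l\le1/\tau_1\le1$ for $l\ne1$. Hence
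\[
I_j\ge\phi(f(\lambda))+\tfrac12\big(\lambda^2(\tau_1-1)-c_1\log\tau_1\big)-\tfrac12\textstyle\sum_{l\ne1}c_l\log\tau_l.
\]
All three terms are nonnegative, because $\lambda>h_1\ge\sqrt{c_1}$. They vanish only if $\lambda=\lambda_*$ and all $\tau_k=1$. In that case $|v_{j,k}|\le\prod_{l\ne k}|v_{j,l}|$ for all $k$, which forces $v_j=0$ since $d\ge3$ and all $|v_{j,l}|<1$.

Suppose now that all $\tau_k<1$, and put $z=\sum_k\tau_k/(1-\tau_k)$. Inverting the Gram matrix of the $X_k$ shows that the projection of $\Delta$ on their span has squared norm $\lambda^2z/(1+z)$. Thus
\[
I_j\ge\Psi(\tau):=\phi(f(\lambda))-\frac{\lambda^2}{2(1+z)}-\frac12\sum_kc_k\log\tau_k.
\]
The function $\Psi$ extends continuously to $(0,1]^d$. It is nonnegative when some $\tau_k=1$, and it tends to $+\infty$ when some $\tau_k\to0$.

At an interior critical point, $s=\lambda/(1+z)$ satisfies $s\sqrt{\tau_k}=\sqrt{c_k}(1-\tau_k)$. This gives $\sqrt{c_k\tau_k}=a_k(s)=s\tau_k/(1-\tau_k)$, hence $\Lambda(s)=\lambda$, and
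\[
\Psi(\tau)=\phi(f(\lambda))-\phi(s)=\int_s^{f(\lambda)}(\lambda-\Lambda(x))\,dx\ge0.
\]
So $\Psi\ge0$ everywhere. An interior zero is then a critical point with $s=f(\lambda)$, that is, $\tau_k=t_k(\lambda)$. This is the second line of \eqref{sys}.

If $I_j=0$, then $\Delta$ also lies in the span of the $X_k$. Since $\chi_k/t_k+\sum_{l\ne k}\chi_l=\lambda$, we get $\Delta=\sum_k\chi_kX_k$. Inserting this in step $j$ of \eqref{kkt} and projecting on $V_{j-1}$ gives the first line of \eqref{sys}.
\end{proof}

\subsection{Degenerate outcomes}

\begin{lemma}\label{rigid}
Let $u_1,\dots,u_j$ be unit tuples that are linearly independent in each mode. If $y$ is unit and $|(1-\Pi_{j,k})y_{-k}|\le\eps$ for two modes $k$, then there is $i\le j$ with $y_l=\pm u_{i,l}+O(\eps)$ for all $l$. The constant is locally uniform in the Gram matrices of the $u_{i,l}$.
\end{lemma}

\begin{proof}
Write $\Pi_{j,k}y_{-k}=\sum_ib_iu_{i,-k}$. Flattening one mode against the other $d-2$ gives a matrix $P\,\mathrm{diag}(b)\,Q^\top$, where $P$ and $Q$ have full column rank. This matrix is within $\eps$ of rank one, so all $b_i$ but one are $O(\eps)$. Thus $y_l=\pm u_{i,l}+O(\eps)$ for all $l\ne k$. For small $\eps$, the two modes $k$ give the same $i$, as one sees in a third mode.
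\end{proof}

\begin{lemma}\label{tight}
Fix $\lambda_0\in(\lambda_+,\lambda_*)$. For every $A$ there is a compact $\mathcal K\subset\Theta$ such that $\sP(\hat\theta\notin\mathcal K,\ \min_j\hat\lambda_j\ge\lambda_0)\le e^{-An}$ for large $n$.
\end{lemma}

\begin{proof}
We drop the hats. We may work on the event that $\|\gT_1\|\le C$, all $\lambda_i\ge\lambda_0$, and, by induction, the statistic of the first $j-1$ steps lies in a compact subset of its domain. Here $w_{j,k}$ denotes the component of $u_{j,k}$ orthogonal to $V_0$ and to the earlier vectors. We must bound $|w_{j,k}|$ from below.

We claim that for modes $a\ne b$, any $\kappa>0$ and small $\delta$, the part of this event on which
\begin{equation}\label{net}
\kappa_{jk}\ge\kappa\ \text{ for all }k\ne a\qquad\text{and}\qquad|w_{j,b}|\le\delta
\end{equation}
has probability at most $C^n\delta^{n_b-C}$, with $C$ independent of $\delta$.

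Approximate the $\lambda_i$ and $u_{i,k}$, $i\le j$, by points $\lambda_i'$ and $u'_{i,k}$ of $\delta$-nets, with two exceptions. The vector $u'_{j,b}$ is taken from a net in the span of $V_0$ and the $u'_{i,b}$, $i<j$. The vector $u'_{j,a}$ is defined by
\[
\lambda_j'u'_{j,a}=\big(\gT_1-\textstyle\sum_{i<j}\lambda_i'\gU_i'\big)(u'_{j,-a},\cdot).
\]
All errors are $O(\delta)$, and there are at most $(C/\delta)^{jn-n_a-n_b+C}$ choices of net points.

Fix one choice, and let $K_k$ be the span of $V_0$ and the net vectors of mode $k$. By \eqref{kkt}, for every $(i,k)\ne(j,a)$ the projection of $\gW(u'_{i,-k},\cdot)/\sqrt n$ on $K_k^\perp$ has norm $O(\delta)$. The constraints with $k=a$, and the vector $u'_{j,a}$, depend only on the part of $\gW$ whose legs $l\ne a$ lie in $K_l$. For $k\ne a$, the constraints involve the part with leg $k$ in $K_k^\perp$ and legs $l\ne k,a$ in $K_l$. These $d$ parts are independent.

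We reveal the first part first. For each $k$, the Gram determinant of the relevant $u'_{i,-k}$ is bounded below on our event. The constrained Gaussian coordinates, of which there are $N\ge jn-n_a-C$, thus have density at most $(Cn)^{N/2}$, and they must lie in a ball of radius $C\delta$. This has probability at most $(C\delta)^N$. A union bound proves the claim.

Next, there is $\kappa_0>0$ such that $\kappa_{jk}<\kappa_0$ for at most one mode. Otherwise Lemma~\ref{rigid} would make $u_j$ arbitrarily close, up to signs, to some $u_i$ with $i<j$. Then $\lambda_ju_{j,k}=\gT_j(u_{j,-k},\cdot)$ and \eqref{fib} would put $u_{i,k}$ arbitrarily close to the span of the $u_{i',k}$, $i<i'<j$, which the induction hypothesis excludes.

So there is a mode $a$ with $\kappa_{jk}\ge\kappa_0$ for all $k\ne a$. By the claim, $|w_{j,b}|>\delta$ for all $b\ne a$, outside an event whose exponential rate is as large as we wish when $\delta$ is small. Then $\kappa_{ja}\ge|w_{j,b}|^2>\delta^2$. A second use of the claim, with $a$ and $b$ exchanged and $\kappa=\min(\kappa_0,\delta^2)$, bounds $|w_{j,a}|$ from below.
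\end{proof}

\subsection{The Kac--Rice formula}

Call $(\lambda_j,u_j)_{j\le m}$ a \emph{chain} if \eqref{kkt} holds for $\gT_1$, and write $\gT_j=\gT_1-\sum_{i<j}\lambda_i\gU_i$ for its residuals. A chain is \emph{optimal} if $\|\gT_j\|=\lambda_j$ for all $j$. It is \emph{$\eta$-strict} if, in addition, $\gU_j$ is the only maximizer of $\gT_j$ and the Hessian of $\gT_j$ at $u_j$, on the product of spheres, is at most $-\eta$.

Let $\sP_\theta$ be the law of $\gT_1$ conditioned on the linear equations \eqref{kkt} at the realization of $\theta$. Under $\sP_\theta$,
\[
\gT_1=\gM_m+\gG+o(1),\qquad \gG=P_{\gL^\perp}\gW/\sqrt n,
\]
where $P_{\gL^\perp}$ is the orthogonal projection and the $o(1)$ term is $P_{\gL^\perp}(\gS_n-\gS)$.

\begin{lemma}\label{kr}
Let $O$ be open with compact closure in $\Theta$, and let $\eta>0$. Up to negligible additive errors,
\[
\int_Oe^{-nI(\theta)-o(n)}\,\sP_\theta(\eta\text{-strict})\,d\theta\le\sP(\hat\theta\in O)\le\int_Oe^{-nI(\theta)+o(n)}\,\sP_\theta(\text{optimal})\,d\theta .
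\]
\end{lemma}

\begin{proof}
The probability is at most the mean number of optimal chains with statistic in $O$. It is at least $2^{-(d-1)m}$ times the mean number of $\eta$-strict ones.

Chains are the zeros of the field whose $j$-th component is the projection of $\gT_1-\sum_{i\le j}\lambda_i\gU_i$ on $\Tan(u_j)$. There are $m(n-d+1)$ equations and as many unknowns. Over $\Theta$, the field is an affine surjective function of $\gT_1$. By Sard's theorem, its zeros there are almost surely nondegenerate. The Kac--Rice formula \cite{AW} expresses the mean weighted number of zeros as the integral of the density of the field at $0$ times the conditional mean of the weight multiplied by the absolute Jacobian. In this finite-dimensional affine setting it is the coarea formula, so any nonnegative Borel weight is allowed. We evaluate the factors uniformly on $O$.

\emph{Volume.} In the coordinates $v_{j,k}$, the surface measure of the spheres has density
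\[
e^{o(n)}\prod_{j,k}\big(2\pi e|w_{j,k}|^2/n_k\big)^{n_k/2}.
\]

\emph{Density of the field.} Each of the $n_k-r-m$ coordinates of mode $k$ outside $V$ contributes an independent centered Gaussian $m$-vector. Its covariance is $n^{-1}$ times the Gram matrix of the $u_{j,-k}$, and this Gram matrix has determinant $\prod_j\kappa_{jk}$. The remaining components have bounded dimension. The density at $0$ is therefore
\[
e^{-n\|\gM_m-\gS\|_F^2/2+o(n)}\prod_{j,k}\Big(\frac n{2\pi\kappa_{jk}}\Big)^{n_k/2}.
\]
By orthogonality, $\|\gM_m-\gS\|_F^2=\sum_j\|\gM_j-\gM_{j-1}\|_F^2$.

\emph{Jacobian.} The derivative of the field is block triangular in $j$. Its absolute determinant is $\prod_j|\det(\lambda_j-\Phi_j)|$, where $\Phi_j-\lambda_j$ is the Hessian. The matrix $\Phi_j$ acts on $\bigoplus_ku_{j,k}^\perp$, with zero diagonal blocks and off-diagonal blocks $\gT_j(u_{j,-kl},\cdot,\cdot)$.

Under $\sP_\theta$, the compression of $\Phi_j$ to the coordinates outside $V$ has independent $\mathcal N(0,1/n)$ entries in the blocks above the diagonal. Its spectral measure converges to the law $\mu$ with Stieltjes transform $g=\sum_kg_k$, where $g_k^2-(g+z)g_k-c_k=0$ \cite{SGC}. For Lipschitz test functions, deviations of fixed size have probability at most $e^{-cn^2}$ \cite{GZ}.

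For large real $z$ the equations give $g_k=-\chi_k$, and $\chi_k$ is analytic on $(\lambda_+,\infty)$. A Stieltjes transform is singular at the right end of the support, so $\mu$ is supported in $(-\infty,\lambda_+]$. Moreover,
\[
\Omega(\lambda):=\int\log(\lambda-x)\,\mu(dx)=\frac{\lambda^2}2-\phi(f(\lambda))-\sum_k\frac{c_k}2\log\frac e{c_k},
\]
since both sides have derivative $\lambda-f(\lambda)$ and equal $\log\lambda+o(1)$ at infinity.

For an optimal chain, $0\le\lambda_j-\Phi_j\le d\lambda_j$. Use the test function $\log\max(\lambda_j-x,\eta')$ with a small $\eta'\le\eta$, together with interlacing. Outside a negligible event, $\det(\lambda_j-\Phi_j)\le e^{n\Omega(\lambda_j)+o(n)}$ for optimal chains, and the matching lower bound holds for $\eta$-strict chains. On the negligible event, the determinant of an optimal chain is at most $C^n$. The product of the three factors is $e^{-nI+o(n)}$.
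\end{proof}

We also need continuity in $\theta$. Fix $\theta$, $\eps$ and $A$. For $\theta'$ close to $\theta$ and $n$ large, $\sP_{\theta'}$ can be coupled with the tensor $\gG$ of $\theta$ so that
\begin{equation}\label{couple}
\max_{j\le m+1}\|\gT_j-\gR_j-\gG\|\le\eps\quad\text{with probability at least }1-e^{-An}.
\end{equation}
To see this, use the same $\gW$ for both. The two projections $P_{\gL^\perp}$ differ only on the blocks with at most one leg outside $V$, which have total dimension $O(n)$. Their difference tends to $0$ in operator norm as $\theta'\to\theta$, uniformly in $n$. A chi-square tail bound gives \eqref{couple}.

Let $O_\delta(\theta)$ be the ball of radius $\delta$ around $\theta$, and put
\[
p_n(\theta,\eps)=\sP\big(\|\gR_j+\gG\|\le\lambda_j+\eps\text{ for all }j\le m\big).
\]
Lemma~\ref{kr} and \eqref{couple} give, along any subsequence,
\begin{equation}\label{U}
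\lim_{\delta\to0}\limsup_n\frac1n\log\sP(\hat\theta\in O_\delta(\theta))\le-I(\theta)+\lim_{\eps\to0}\limsup_n\frac1n\log p_n(\theta,\eps).
\end{equation}
The same proof allows us to add the constraint $\|\gT_{m+1}\|\le x+\delta$ on the left and $\|\gR_{m+1}+\gG\|\le x+\eps$ on the right.

\subsection{Tridiagonal form and the upper bound}

The next lemma is a tensor version of Trotter's tridiagonalization \cite{Tro}. For matrices, large deviations were derived from tridiagonal forms in \cite{GR}. Given subspaces $K_k\subset\sR^{n_k}$, let $\gW^K$ be the part of $\gW/\sqrt n$ with at least two legs outside the $K_k$.

\begin{lemma}\label{lanc}
Fix $L$. For large $n$ there are random isometric embeddings $H_k^{\le L+1}\subset\sR^{n_k}$, equal to the identity on $V$, and independent random stages $0,\dots,L$, with the following properties.
\begin{enumerate}
\item On the levels $\le L$, the tensor $\gG$ is the Jacobi tensor with these stages.
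\item The stages satisfy a large deviation principle at speed $n$, and their cost is its good rate function.
\item For $p\le L$, let $\gG^{[p]}$ be the part of $\gG$ with at least two legs outside $K_k=H_k^{\le p}$. Given the construction up to stage $p$, it is distributed as $\gW^K$.
\item For $p\le L$, $\gR\in V^{\otimes d}$ and every unit $y$,
\begin{equation}\label{split}
(\gR+\gG)(y)\le\|\gR+\gG\|_{\le p}\,\pi_p(y)+\sum_k\|B_k^p\|\,|y_k^{p+1}|+\gG^{[p]}(y).
\end{equation}
Here superscripts on $y_k$ denote projections on levels, $\pi_p(y)=\prod_k|y_k^{\le p}|$, and $\|\cdot\|_{\le p}$ is the norm on the levels $\le p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the levels $\le p$ are embedded. Split $\gG^{[p-1]}$, or $\gG$ if $p=0$, according to the number of legs outside these levels. The part with no such leg is $\gC^p$. The part whose only such leg is $k$ is a linear map $\Gamma_k:E_k^p\to(H_k^{\le p})^\perp$. The rest is $\gG^{[p]}$. Conditionally on the past, these parts are independent, with independent $\mathcal N(0,1/n)$ coordinates.

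The polar decomposition $\Gamma_k=\iota_kB_k^p$ defines $B_k^p$ and embeds $H_k^{p+1}$. The matrix $n(B_k^p)^2$ is Wishart, of fixed size and with $n_k-O(1)$ degrees of freedom. The Gaussian and Wishart densities give the stated rate.

For \eqref{split}, expand $y_k=y_k^{\le p}+(y_k-y_k^{\le p})$. The term in which only mode $k$ takes the second summand is $\langle\iota_kB_k^p(y^{\le p})_{-k},y_k^{p+1}\rangle$, with $B_k^p$ extended by zero.
\end{proof}

The sequence $D_L$ is nondecreasing and at most $D$. Suppose it is bounded. The cost of each stage has compact sublevel sets, so minimizers for $D_L$ converge stage by stage along a subsequence. By Fatou's lemma, the limit has cost at most $\sup_LD_L$. It satisfies the constraints on every finite set of levels, hence everywhere by density. Thus $D_L\uparrow D$, and the infimum in \eqref{D} is attained when it is finite.

Restrict the event defining $p_n$ to the levels $\le L$ and apply Lemma~\ref{lanc}. Letting $\eps\to0$ and then $L\to\infty$, we obtain
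\begin{equation}\label{UD}
\lim_{\eps\to0}\limsup_n\frac1n\log p_n(\theta,\eps)\le-D(\theta).
\end{equation}
Together, \eqref{U} and \eqref{UD} give the local upper bound with rate $I+D$.

\subsection{The noise outside finitely many levels}

To match \eqref{UD}, we must control the last term in \eqref{split}. The inequality we need is a zero-temperature form of Subag's TAP inequality \cite{Sub1,Sub2}. We deduce it from Lemma~\ref{pos}.

\begin{lemma}\label{tap}
Let the $K_k$ have fixed positive dimensions, and let $\eps>0$. With probability tending to one, every unit $y$ satisfies
\[
\gW^K(y)\le\lambda_*\Big(1-\prod_k|P_{K_k}y_k|\Big)+\eps.
\]
\end{lemma}

\begin{proof}
For $\gS_n=0$ and $m=1$ we have $I\ge\phi(f(\lambda))$. The derivative of $\phi\circ f$ is $f$, which is at least $s_*$ on $[\lambda_*,\infty)$. By Lemma~\ref{tight}, \eqref{U} and a finite covering,
\begin{equation}\label{tail}
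\sP(\|\gW\|/\sqrt n\ge\lambda_*+\delta)\le e^{-ns_*\delta+o(n)}.
\end{equation}

Fix $v_k\in K_k$ with $|v_k|=\rho_k\le1$. Let $\Xi_n$ be the maximum of $\gW^K(y)$ over the unit $y$ with $P_{K_k}y_k=v_k$. The norm $\|\gW^K\|$ is bounded with high probability. By a finite net of the $v_k$ and concentration, it suffices to prove $\limsup\sE\Xi_n\le\lambda_*(1-\prod_k\rho_k)$. The law of $\sqrt n\,\Xi_n$ depends only on the $\rho_k$ and on $\dim K_k^\perp$. Changing the $n_k$ by constants, we may assume $\dim K_k=2$. We pass to a subsequence along which $\sE\Xi_n$ tends to its limit superior.

Fix $a>\lambda_*$ and consider the model with $r=m=1$. By \eqref{tail} and continuity in the weight, there is for large $n$ a weight $\beta_n\in[0,a]$ with $\sE\hat\lambda_1=a$. Along a further subsequence, $\beta_n$ converges and, by Lemma~\ref{tight}, $\hat\theta$ converges in law to a measure on $\Theta$. Take $\theta\in\Theta$ in its support. By concentration, $\lambda_1=a$.

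The left side of \eqref{U} is $0$, and $I(\theta)\ge0$ by Lemma~\ref{pos}. Hence $\limsup\frac1n\log p_n(\theta,\eps')=0$ for every $\eps'>0$. If $y_k=\rho_ku_{1,k}+z_k$ with $z_k\perp V$, then \eqref{kkt} gives
\[
(\gR_1+\gG)(y)=a\prod_k\rho_k+\gW^V(y).
\]
So $\sP(\Xi_n\le a(1-\prod_k\rho_k)+\eps')\ge p_n(\theta,\eps')$, which does not decay exponentially. Concentration yields $\lim\sE\Xi_n\le a(1-\prod_k\rho_k)+\eps'$. Let $\eps'\downarrow0$ and $a\downarrow\lambda_*$.
\end{proof}

\begin{lemma}\label{ext}
Let $\gA$ be a Jacobi tensor of finite cost. Suppose that $\gR_j'\in V^{\otimes d}$ and $b_j\ge\lambda_*$ satisfy $\|\gR_j'+\gA\|\le b_j$ for $j\le m$. Then, for every $\eps>0$,
\[
\liminf\frac1n\log\sP\big(\|\gR_j'+\gG\|\le b_j+\eps\text{ for all }j\big)\ge-\cost(\gA).
\]
\end{lemma}

\begin{proof}
Let $\gA^L$ have the stages of $\gA$ up to $L$ and those of $\gF$ afterwards. Choose $L$ with $\|\gA-\gA^L\|_F\le\eps/4$, and then $L'$ with $2d/\sqrt{L'-L}\le\eps/4$.

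By Lemma~\ref{lanc}, the random stages $p\le L$ lie in any given neighborhood of those of $\gA$ with probability at least $e^{-n\cost(\gA)-o(n)}$. Conditionally on this event, two further events have probability tending to one: the stages $L<p\le L'$ are close to those of $\gF$, and the bound of Lemma~\ref{tap} holds with error $\eps/4$ for each $\gG^{[p]}$, $L<p\le L'$. With small enough neighborhoods, we then have $\|\gR_j'+\gG\|_{\le L'}\le b_j+\eps/2$ and $\|B_k^p\|\le2$ for these $p$.

For any unit $y$, some $p\in(L,L']$ satisfies $\sum_k|y_k^{p+1}|^2\le d/(L'-L)$. For this $p$, \eqref{split} gives
\[
(\gR_j'+\gG)(y)\le(b_j+\eps/2)\pi_p(y)+\eps/4+\lambda_*(1-\pi_p(y))+\eps/4\le b_j+\eps.\qedhere
\]
\end{proof}

\subsection{The lower bound}

Lemma~\ref{ext} only produces chains that are almost optimal. This is not enough, because deflation is discontinuous at ties. The next lemma shows that all ties can be broken at once whenever the cost is finite.

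\begin{lemma}\label{slater}
If $D(\theta)<\infty$, there are $\gQ'\in V^{\otimes d}$, weights $\lambda_j'$ and $\gamma>0$ such that $\gQ'$ satisfies \eqref{kkt} for $(\lambda',u)$, and $\gQ_j'=\gQ'-\sum_{i<j}\lambda_i'\gU_i$ satisfies
\[
\|\gQ_j'-\gamma\gU_j\|\le\lambda_j'-\gamma\qquad(j\le m).
\]
\end{lemma}

\begin{proof}
Let $\gA$ attain $D(\theta)$. The tensor $\gQ=\gM_m+\gC^0$ satisfies \eqref{kkt} for $(\lambda,u)$, with residuals $\gQ_j=\gR_j+\gC^0$. For unit $y$ in $V$, the vector $(\gR_j+\gA)(y_{-k},\cdot)$ has norm at most $\lambda_j$. Splitting it into levels $0$ and $1$ gives
\[
\gQ_j(y)^2+|B_k^0(1-\Pi_k)y_{-k}|^2\le\lambda_j^2.
\]
Each $B_k^0$ is positive definite, so Lemma~\ref{rigid} gives
\[
\gQ_j(y)\le\lambda_j-c\min_{i,\pm}\|\gY\pm\gU_i\|_F^2.
\]
Thus every maximizer of $\gQ_j$ is nondegenerate and has the form $\pm\gU_i$. Such a maximizer satisfies $\gQ_j(u_{i,-k},\cdot)=\pm\lambda_ju_{i,k}$. By \eqref{fib} and linear independence, $i\ge j$, the sign is $+$, $\lambda_i=\lambda_j$, and $\langle u_{i',-k},u_{i,-k}\rangle=0$ for $j\le i'<i$.

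Choose $\mathcal P\in V^{\otimes d}$ satisfying \eqref{kkt} with the weights $m,m-1,\dots,1$. Put $\gQ'=\gQ+\delta\mathcal P$ and $\lambda_j'=\lambda_j+\delta(m+1-j)$. By \eqref{fib}, each maximizer $\gU_i$ of $\gQ_j$ is still a critical point of $\gQ_j'$, with value $\lambda_i'$, and $\lambda_i'<\lambda_j'$ if $i>j$.

For small $\delta$, each such $\gU_i$ remains the unique, nondegenerate maximum in a fixed neighborhood, and the values outside these neighborhoods remain smaller than $\lambda'_j$. So $\gU_j$ is the unique and nondegenerate maximizer of $\gQ_j'$. By compactness, $\gQ_j'(y)\le\lambda_j'-\frac\gamma2\|\gY-\gU_j\|_F^2$ for some $\gamma>0$. This is the claim, since $\frac12\|\gY-\gU_j\|_F^2=1-\gU_j(y)$.
\end{proof}

\begin{lemma}\label{lower}
If $\theta\in\Theta$ and $\min_j\lambda_j\ge\lambda_*$, then every neighborhood $O$ of $\theta$ satisfies
\[
\liminf\tfrac1n\log\sP(\hat\theta\in O)\ge-I(\theta)-D(\theta).
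\]
\end{lemma}

\begin{proof}
We may assume that $D(\theta)<\infty$, attained by $\gA$. Take $\gQ',\lambda',\gamma$ from Lemma~\ref{slater}. For small $t>0$, let $\theta^t\in O$ have the same vectors as $\theta$ and the weights $\lambda^t=\lambda+t\lambda'$. Then $\gM_m(\theta^t)=\gM_m(\theta)+tP_\gL\gQ'$. The Jacobi tensor $\gA^t=\gA+tP_{\gL^\perp}\gQ'$ therefore satisfies
\[
\|\gR_j(\theta^t)-t\gamma\gU_j+\gA^t\|=\|(\gR_j+\gA)+t(\gQ_j'-\gamma\gU_j)\|\le\lambda_j^t-t\gamma.
\]
The right side is at least $\lambda_j\ge\lambda_*$. We apply Lemma~\ref{ext} and then \eqref{couple}. For every $\eps>0$ there is a neighborhood of $\theta^t$ such that, uniformly over its points $\tilde\theta$,
\begin{equation}\label{almost}
\|\gT_j-t\gamma\tilde\gU_j\|\le\tilde\lambda_j-t\gamma+\eps\qquad(j\le m)
\end{equation}
holds with $\sP_{\tilde\theta}$-probability at least $e^{-n\cost(\gA^t)-o(n)}$.

We check that \eqref{almost} makes the chain $(t\gamma/2)$-strict if $\eps$ is small, independently of $n$. Let $y(s)$ be a unit-speed geodesic from $\tilde u_j$ in the product of spheres, and let $F(s)=(\gT_j-t\gamma\tilde\gU_j)(y(s))$. Then $F'(0)=0$, $F\le F(0)+\eps$ and $|F'''|\le C$. Taylor's formula at $s=\eps^{1/3}$ gives $F''(0)\le C\eps^{1/3}$. The second derivative of $\tilde\gU_j(y(s))$ at $0$ is $-1$, so the Hessian of $\gT_j$ is at most $-t\gamma/2$ for small $\eps$.

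By Taylor's formula again, $\gT_j(y)<\tilde\lambda_j$ whenever $0<\|\gY-\tilde\gU_j\|_F\le ct\gamma$, with $c$ independent of $\eps$. At larger distances, \eqref{almost} gives
\[
\gT_j(y)\le\tilde\lambda_j+\eps-\tfrac{t\gamma}2\|\gY-\tilde\gU_j\|_F^2<\tilde\lambda_j
\]
for small $\eps$. Lemma~\ref{kr} now gives the lower bound $-I(\theta^t)-\cost(\gA^t)$. Let $t\downarrow0$.
\end{proof}

\subsection{Singular values below the noise level}

The use of Ehrhard's inequality to bound lower deviations follows \cite{PV}.

\begin{lemma}\label{low}
For every $\eps>0$, $\sP(\min_j\hat\lambda_j\le\lambda_*-\eps)$ is negligible.
\end{lemma}

\begin{proof}
Take first $\gS_n=0$, $m=1$ and $(\lambda_1,v_1)=(\lambda_*,0)$. Then $I=0$, $\gR_1=\lambda_*\gU_1$, and $\gG=\gW^K$ with $K_k=\sR u_{1,k}$. Lemma~\ref{tap} gives $p_n\to1$, so $D=0$ by \eqref{UD}. By Lemma~\ref{lower}, \eqref{tail} and concentration, the median of $\|\gW\|/\sqrt n$ tends to $\lambda_*$.

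Let $F_n(x)$ be the standard Gaussian quantile of $\sP(\|\gW\|/\sqrt n\le x)$. Ehrhard's inequality for convex sets \cite{Ehr} says that $F_n$ is concave. It vanishes at the median, and \eqref{tail} gives $F_n(\lambda_*+\delta)\ge\sqrt{ns_*\delta}$ for large $n$. Hence
\[
F_n(\lambda_*-\eps/2)\le-\frac\eps4\sqrt{ns_*/\delta}
\]
for large $n$. As $\delta$ is arbitrary, $\sP(\|\gW\|/\sqrt n\le\lambda_*-\eps/2)$ is negligible.

In the general model, on $\{\|\gT_1\|\le C\}$, the tensor $\gT_j-\gW/\sqrt n$ lies in a deterministic set that has an $\eps/2$-net of size $e^{O(n)}$. By Anderson's inequality, translating a symmetric convex set does not increase its centered Gaussian measure. A union bound over the net therefore gives a negligible probability. Finally, let $C\to\infty$.
\end{proof}

\subsection{The algebraic criterion}

\begin{lemma}\label{crit}
For $\gR\in V^{\otimes d}$, we have $\max(\|\gR+\gF\|,\lambda_*)=\lambda_{\max}(\gR,\Pi)$.
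\end{lemma}

\begin{proof}
We show that the critical values of $\gR+\gF$ above $\lambda_+$ are exactly the $\lambda$ for which \eqref{sys} is solvable, and that the norm is attained if it exceeds $\lambda_*$.

Fix $\lambda>\lambda_+$, and put $\nu=\sum_kt_k/(1+t_k)=1-\Lambda'(f(\lambda))<1$. Exchanging the sums shows that, for $b_k\ge0$,
\begin{equation}\label{contr}
\sum_k\frac{t_k}{1+t_k}\sum_{l\ne k}b_l\le\nu\sum_k\frac{b_k}{1+t_k}.
\end{equation}
For a unit $y$, put $v_k=y_k^0$ and $z_k=y_k-v_k-\sqrt{t_k}\,\iota_ky_{-k}\in H_k\ominus V$. We have $\sqrt{c_l}\,\iota_l^*y_l=\sqrt{c_l}\,\iota_l^*z_l+\chi_l(1-\Pi_l)y_{-l}$. The equation $(\gR+\gF)(y_{-k},\cdot)=\lambda y_k$ is therefore equivalent to
\begin{equation}\label{star}
h_k(v_k+z_k)=\gR(v_{-k},\cdot)-\sum_{l\ne k}\chi_l(\Pi_lv_{-l})(v_{-kl},\cdot)+\sum_{l\ne k}\sqrt{c_l}\,(\iota_l^*z_l)(y_{-kl},\cdot).
\end{equation}

\emph{From solutions to critical points.} Let $v$ solve \eqref{sys}. The relations $y_k=v_k+\sqrt{t_k}\,\iota_ky_{-k}$ define $y$ level by level, in the manner of Bolthausen's iteration \cite{Bol}. By the second line of \eqref{sys}, the numbers $q_k^p=|y_k^{\le p}|^2$ satisfy, inductively,
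\[
0\le1-q_k^{p+1}=t_k\Big(1-\prod_{l\ne k}q_l^p\Big)\le t_k\sum_{l\ne k}(1-q_l^p).
\]
By \eqref{contr}, $q_k^p\to1$. So $y$ is unit, $z=0$, and \eqref{star} holds.

\emph{From critical points to solutions.} Let $y$ satisfy \eqref{star}. Define an operator $N$ on $\bigoplus_k(H_k\ominus V)$ by
\[
(N\xi)_l=\sqrt{t_l}\,\iota_l\sum_{k\ne l}\xi_k\otimes_ky_{-kl}.
\]
Pairing \eqref{star} with $\xi_k$ and summing shows that the functional $\xi\mapsto\sum_kh_k\langle z_k,\xi_k\rangle$ is invariant under $N$.

The operator $N$ maps the levels $\ge p$ into the levels $\ge p+1$. For $\xi$ in the levels $\ge p$, we have $|\langle\xi_k,y_k\rangle|\le|\xi_k||y_k^{\ge p}|$, and therefore
\[
|(N\xi)_l|^2\le(1+o(1))\,t_l\sum_{k\ne l}|\xi_k|^2\qquad(p\to\infty).
\]
By \eqref{contr}, $N^p\xi\to0$ for every $\xi$. The invariant functional thus vanishes, and $z=0$. Now \eqref{star} is the first line of \eqref{sys}. Taking norms in $y_k-v_k=\sqrt{t_k}\,\iota_ky_{-k}$ gives the second.

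\emph{The norm is attained.} Suppose that $a=\|\gR+\gF\|>\lambda_*$. The stages in Lemma~\ref{lanc} converge in probability to those of $\gF$. Lemma~\ref{tap} then gives $\gF^{[p]}(y)\le\lambda_*(1-\pi_p(y))$ for unit $y$ supported on finitely many levels, and by density for all unit $y$. The expansion \eqref{split}, applied to $\gF$, yields
\[
(\gR+\gF)(y)\le a-(a-\lambda_*)(1-\pi_p(y))+\sum_k|y_k^{p+1}|.
\]
Take a maximizing sequence that converges weakly to some $y$. The levels are finite-dimensional, so $(a-\lambda_*)(1-\pi_p(y))\le\sum_k|y_k^{p+1}|$ for all $p$. Letting $p\to\infty$ shows that $y$ is unit. The convergence is then strong, and $y$ is a maximizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
At $\theta\in\Theta$ with $\min_j\lambda_j\ge\lambda_*$, the local upper bound \eqref{U}, \eqref{UD} matches the local lower bound of Lemma~\ref{lower}. At every other point, Lemmas~\ref{tight} and~\ref{low} show that the local rate is infinite. These two lemmas also give exponential tightness. Matching local bounds and exponential tightness imply a large deviation principle with compact sublevel sets \cite[Theorem 4.1.11 and Lemma 1.2.18]{DZ}.

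The inequality $I_j\ge0$ is Lemma~\ref{pos}, and $D_L\uparrow D$ was proved after Lemma~\ref{lanc}. A finite infimum in \eqref{D} is attained, and only $\gF$ has zero cost. So $D=0$ if and only if $\|\gR_j+\gF\|\le\lambda_j$ for all $j$. Lemma~\ref{crit} turns this into the stated criterion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The first sentence follows from Theorem~\ref{main}. Let $J(\theta)=0$. Then $I_j(\theta)=0$ for all $j$, so Lemma~\ref{pos} gives the alternative for $(\lambda_j,v_j)$. In particular, $\lambda_j\le\lambda_{\max}(\gR,\Pi)$.

Suppose that this inequality is strict, and build $\gF$ and $\gG$ from the first $j-1$ steps. For $j=1$ this means $V=V_0$, $\Pi=0$ and $\gG=\gW/\sqrt n$, and the proofs of Lemmas~\ref{lanc} and~\ref{crit} are unchanged. By Lemma~\ref{crit}, $\|\gR+\gF\|_{\le L}>\lambda_j$ for some $L$. By Lemma~\ref{lanc}, $\sP(\|\gR+\gG\|\le\lambda_j+\eps)$ decays exponentially for small $\eps$.

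It follows that some neighborhood of $\theta$ has exponentially small probability. For $j=1$ this is immediate, and for $j>1$ it follows from \eqref{U} for $j-1$ steps, with the added constraint on $\|\gT_j\|$. This contradicts $J(\theta)=0$. The last assertion follows from the Borel--Cantelli lemma.
\end{proof}

\section{Error exponents for SNR estimation}

The estimators of the $\beta_i$ considered in \cite{SGD} are functions of the singular values and of the alignments between successive steps. Let $b$ be any continuous function of these quantities. By Theorem~\ref{main} and the contraction principle, $b(\hat\theta)$ satisfies a large deviation principle with rate
\[
x\longmapsto\inf\{J(\theta):b(\theta)=x\}.
\]
In particular, if $b$ equals the true parameter on $Z$, then the estimator is strongly consistent and its error probabilities decay exponentially.

As a closed-form example, consider the test that declares a signal when $\hat\lambda_1>x$, for some $x>\lambda_*$. For pure noise and $m=1$, Lemma~\ref{tap} and \eqref{UD} give $D=0$ whenever $\lambda_1\ge\lambda_*$. Hence
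\[
J=\phi(f(\lambda_1))-\frac12\sum_kc_k\log(1-|v_{1,k}|^2),
\]
and the probability of a false alarm is $e^{-n\phi(f(x))+o(n)}$.

\section{Conclusion}

We have established a full large deviation principle for Hotelling-type deflation of asymmetric spiked tensors, at every signal strength and for arbitrary correlations. It replaces the convergence assumption of earlier analyses by exponential concentration, identifies the solution that the procedure follows, and gives the exponential cost of every other outcome. The result concerns Gaussian noise, a fixed number of steps and globally best rank-one approximations. It does not describe the other critical points that a local algorithm may return. Where $D$ is positive, we obtain it as an increasing limit of finite convex programs, and we do not have a closed form.

\end{document}
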